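# Testing Membership in Matroid Polyhedra with Few Independence Tests

Claude

*Autonomous unpublished manuscript*

A matroid of rank $k$ on $n$ elements, $0<k<n$, is given by an independence oracle, and we ask whether a real vector $x\ge 0$ lies in the convex hull of its independent sets. We describe a randomized algorithm that is always correct and makes $O(k(n-k)\log^3 n)$ independence tests in expectation. It returns a most violated inequality, or an expression for $x$ as a convex combination of at most $n+1$ independent sets. A second algorithm, which errs with probability at most $1/n$ and gives no convex combination, decides membership and finds a most violated inequality with $O((n+k^6)\log^3 n)$ tests. For $k\le n^{1/6}$ this is optimal up to logarithmic factors. In both algorithms the expected number of other steps is polynomial in $n$, whatever $x$ is.

## 1. INTRODUCTION

Throughout, $M$ is a matroid on an $n$-element set $E$, with rank function $r$ and rank $k=r(E)$, where $0<k<n$. We learn about $M$ only through *tests*, each of which tells whether one set is independent. Sets are identified with their incidence vectors, $y(S)$ means $\sum_{e\in S}y_e$, and $P$ is the convex hull of the independent sets. For a real vector $x\ge0$ put
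$$h(A)=r(A)+x(E\setminus A),\qquad \mu=\min(h(A):A\subseteq E).$$
The membership problem is governed by a theorem of Edmonds [4].

THEOREM 1.1. $\max(y(E):y\in P,\ y\le x)=\mu$.

Thus $x\in P$ exactly when $\mu=x(E)$. Otherwise a minimizer $A$ of $h$ gives a most violated inequality $x(A)\le r(A)$. Cunningham [3] gave the first strongly polynomial algorithm for finding such an $A$, a maximizing $y$, and a representation of $y$ by independent sets. Our main result solves the same problem with far fewer tests.

THEOREM 1.2. *There is a randomized algorithm which, for any real $x\ge0$, finds a minimizer of $h$, a maximizing $y$ in Theorem 1.1, and an expression for $y$ as a convex combination of at most $n+1$ independent sets. Its output is always correct. In expectation it uses $O(k(n-k)\log^3 n)$ tests and a number of other steps polynomial in $n$.*

Up to logarithmic factors, this is the cost of trying every single exchange in one base. When the rank is small and no representation is wanted, even that cost can be avoided.

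THEOREM 1.3. *There is a randomized algorithm which, for any real $x\ge0$, finds a minimizer of $h$ with probability at least $1-1/n$. It uses $O((n+k^6)\log^3 n)$ tests and an expected number of other steps polynomial in $n$.*

In both algorithms the components of $x$ undergo only additions, subtractions and comparisons, apart from a division of the output by an integer in Theorem 1.2.

There are several earlier methods. The best bound we know to have been stated for the exact problem with an independence oracle is Narayanan's $O(n^3k^2)$ tests [15]; see [17]. Quanrud [17] solves the problem within a factor $1\pm\varepsilon$ using $O(n+k\varepsilon^{-3}\log n\log(k/\varepsilon))$ tests. One may also treat $h$ as a general submodular function. Ene and Nguyen [6] minimize such a function in strongly polynomial time with $O(n^2\log n)$ evaluations, and Kamiyama [11] uses $O(n^5)$ evaluations with additive arithmetic only. Here an evaluation is a call to a rank oracle, which is stronger than a test. In the cutting-plane approach to matroid problems of Lee, Sidford and Wong [13], the cost is about $n^2$ tests or about $nk$ rank evaluations.

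Theorem 1.2 reaches the $nk$ bound with tests alone, for exact real data, and with a representation. It goes below $n^2\log n$ whenever $\min(k,n-k)=o(n/\log^2n)$. For small $k$, Theorem 1.3 goes below $nk$ as well.

The results have three limitations. First, when $k$ and $n-k$ are both proportional to $n$, our count is still quadratic. Second, the algorithms are randomized, and we do not try to minimize the work other than tests. Third, the coefficients in [3] are integer combinations of $1$ and the $x_e$, whereas ours are rational combinations.

Several ingredients are borrowed. Combining cutting planes with the greedy algorithm is standard [13]. Random sampling in matroids was developed by Karger [12] and Quanrud [17], and locating exchanges by bisection is used in [2]. Rounding an approximate solution of the membership problem to an exact one is the idea of Narayanan [15]. The main new observation is that a small sample can mislead the greedy algorithm only at flats which nearly minimize $h$. Such flats can be read off from the circuits of a few bases examined in advance.

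Section 2 reduces approximate solution of the problem to finding sufficiently good bases. Section 3 finds them by sampling. Section 4 passes to an exact solution and proves Theorem 1.2. Section 5 proves Theorem 1.3, and Section 6 contains some remarks, including the lower bound.

## 2. THE IDEA OF THE ALGORITHM

We begin with two conventions. Every number derived from $x$ is stored as an integer combination of $1$ and the $x_e$, together with an integer denominator of polynomial length. Multiplication by an integer of polynomial length is done by doubling and adding, and rounding to polynomial precision is done by bisection. A random choice with given probabilities is made by generating a uniform number one bit at a time, which takes polynomial expected time.

Write $\operatorname{sp}(A)$ for the span of $A$. Since $h(\operatorname{sp}(A))\le h(A)$, some flat minimizes $h$. For a base $B$ and $e\notin B$, let $C(B,e)$ be the circuit in $B+e$. The digraph $H(B)$ on $E$ has an arc $(e,q)$ for each $e\notin B$ and $q\in C(B,e)-e$. It can be built with $k(n-k)$ tests.

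We say that $B$ *fits* $A$ if $|B\cap A|=r(A)$. This holds exactly when no arc of $H(B)$ leaves $A$. If $B$ fits a flat $F$, then
$$F=(B\cap F)\cup\{e\notin B: C(B,e)-e\subseteq B\cap F\}.\tag{1}$$

A *mixture* is an explicit convex combination $w$ of bases with rational coefficients. Put $\operatorname{val}(w)=\sum_e\min(x_e,w_e)$. For every $A$ we have $\operatorname{val}(w)\le w(A)+x(E\setminus A)\le h(A)$. The *gap* of $w$ is $\mu-\operatorname{val}(w)$.

LEMMA 2.1. *In a mixture $w$ of gap $\gamma$, the bases that do not fit a set $A$ have total coefficient at most $h(A)-\mu+\gamma$.*

*Proof.* That total is at most $r(A)-w(A)$, and $w(A)\ge\operatorname{val}(w)-x(E\setminus A)$. ∎

Put $T=\lfloor\log_2k\rfloor+2$ and $\sigma=kT$. Call $x$ *light* if $x(E)\le\sigma$. A greedy packing, in the manner of [12], lets us assume that $x$ is light.

LEMMA 2.2. *With $O(n\log n)$ tests one can find a light $x'$, $0\le x'\le x$, such that the corresponding function $h'$ has minimum $\mu$, and every flat minimizing $h'$ minimizes $h$.*

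*Proof.* We keep independent sets $I(t)$, $0\le t<T$, initially empty. They form a step function of $t$, and $\operatorname{sp}I(s)\subseteq\operatorname{sp}I(t)$ for $s\ge t$. Take the elements $e$ in turn. Let $t_e$ be the least $t$ with $e\notin\operatorname{sp}I(t)$, or $T$ if there is none. Put $x'_e=\min(x_e,T-t_e)$, and add $e$ to $I(t)$ for $t_e\le t<t_e+x'_e$.

The spans remain nested, and each element creates at most one new step. So bisection finds $t_e$ with $O(\log n)$ tests. At the end $x'(E)=\int_0^T|I(t)|\,dt\le\sigma$.

Let the flat $F$ minimize $h'$, and suppose that $x'_e<x_e$ for some $e\notin F$. Every $I(t)$ then spans $e$. Hence the nonincreasing function $\rho(t)=r(F\cup I(t))-r(F)$ is at least $1$. Put $J(t)=\int_t^T\rho(s)\,ds$. The flat $G=\operatorname{sp}(F\cup I(t))$ contains $I(s)$ for $s\ge t$, so $h'(G)\ge h'(F)$ gives
$$\rho(t)\ge x'(G\setminus F)\ge\int_t^T|I(s)\setminus F|\,ds\ge J(t).$$
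Therefore $J(t-1)\ge J(t)+\rho(t)\ge2J(t)$ for $1\le t<T$. As $J(T-1)\ge1$, we obtain $k\ge\rho(0)\ge J(0)\ge2^{T-1}>k$, which is absurd. Thus $h(F)=h'(F)$. Since $h'\le h$, the lemma follows. ∎

We use Vaidya's cutting-plane method [18] in the following form; see also [13].

THEOREM 2.3. *For rational $0<\beta<1$ there is a deterministic procedure that names $O(n\log(n/\beta))$ points $c\in[0,1]^E$, receiving after each a nonzero rational vector $a$. At the end, the points $c'\in[0,1]^E$ satisfying $a\cdot c'\le a\cdot c$ for all these pairs include no cube of side $\beta$. The time is polynomial in $n$ and the encoding lengths of $\beta$ and the replies.*

Given an ordering of $E$, call a base $B$ *$\alpha$-adequate* if
$$|B\cap A|+x(E\setminus A)\ge\mu-\alpha$$
for every initial segment $A$.

LEMMA 2.4. *Let $x$ be light and rational, and let $0<\varepsilon<1$, with $1/\varepsilon$ polynomially bounded in $n$. From $\alpha$-adequate bases for $O(n\log n)$ adaptively chosen orderings, one can compute in polynomial time a mixture of at most $n$ bases with gap at most $\alpha+\varepsilon$.*

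*Proof.* Put $g_B(c)=c(B)+\sum_ex_e(1-c_e)$, and apply Theorem 2.3 with $\beta=\varepsilon/(2\sigma)$. When $c$ is named, order $E$ by decreasing $c_e$ and obtain an $\alpha$-adequate base $B$. With $A_t=\{e:c_e>t\}$,
$$g_B(c)=\int_0^1\bigl(|B\cap A_t|+x(E\setminus A_t)\bigr)\,dt\ge\mu-\alpha.$$
If $B=x$, then $B$ has gap $0$ and we stop. Otherwise we reply with $B-x$, the gradient of $g_B$, whose $\ell_1$-norm is at most $2\sigma$.

Suppose some $c^*\in[0,1]^E$ had $g_B(c^*)<\mu-\alpha-\varepsilon$ for all the bases obtained. Then a cube of side $\beta$ in $[0,1]^E$ containing $c^*$ would satisfy every inequality of Theorem 2.3. So there is no such $c^*$. By the minimax theorem, some mixture $w$ of these bases has
$$\operatorname{val}(w)=\min_{c\in[0,1]^E}\sum_e\bigl(c_ew_e+(1-c_e)x_e\bigr)\ge\mu-\alpha-\varepsilon.$$
Linear programming finds it. All bases lie in one hyperplane, so Carathéodory's construction reduces their number to at most $n$. ∎

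The greedy base for an ordering is $0$-adequate, but it costs $n$ tests. We shall run the greedy algorithm on roughly $k$ random elements instead. This gives $\alpha=1/8$. The remaining error arises because a little weight lying outside a heavily weighted flat may escape the sample. By Lemma 2.1, however, a random base of a rough mixture often fits the flat in question, and then (1) reveals the missing elements.

## 3. GREEDY BASES FROM SAMPLES

The object of this section is the following result.

THEOREM 3.1. *Let $x$ be light, and let $0<\varepsilon<1$, with $1/\varepsilon$ polynomially bounded in $n$. With $O(nk\log^3n)$ tests and expected polynomially many other steps, one can find a mixture of at most $n$ bases whose gap is at most $\varepsilon$ with probability at least $31/32$.*

A *draw* produces each element $e$ with probability $x_e/\sigma$, and nothing with the remaining probability. The next proof uses an exponential decay argument of the kind found in [1].

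LEMMA 3.2. *Fix $A\subseteq E$. Let $S$ be the set produced by $N$ independent draws, and let $F=\operatorname{sp}(S\cap A)$. With probability at least $1-(k+2)\exp(-N/(11\sigma))$,*
$$r(F)+x(E\setminus A)\ge\mu+\tfrac14\qquad\text{or}\qquad x(A\setminus F)\le\tfrac18.\tag{2}$$

*Proof.* Follow $F$ as the draws are made. Put $m=x(A\setminus F)$ and $D=\mu+\frac14-r(F)-x(E\setminus A)$. Neither ever increases. We always have
$$\mu\le h(F)\le r(F)+x(E\setminus A)+x(A\setminus F),\tag{3}$$
and so $D\le m+\frac14$.

Let $Y=D+1$ while (2) is false, and $Y=0$ afterwards. While (2) is false, $1<Y\le m+\frac54\le11m$. The next draw then falls in $A\setminus F$ with probability $m/\sigma\ge Y/(11\sigma)$, and in that event $Y$ drops by at least $1$. So each draw multiplies the expectation of $Y$ by at most $1-1/(11\sigma)$. Initially $Y\le k+2$, and Markov's inequality completes the proof. ∎

Fix a base $B_0$. Consider an ordering with initial segments $A_0,\dots,A_n$ and a sample $S$, and put $F_j=\operatorname{sp}(S\cap A_j)$. Call $S$ *good* if (2) holds for every pair $A_j,F_j$. Given a number $\bar\mu$ with $\mu\le\bar\mu\le\mu+\frac14$, call $j$ *low* if $r(F_j)+x(E\setminus A_j)<\bar\mu$. For each low $j$ with $F_j\ne E$, take the first element of the ordering outside $F_j$, and let $S^+$ be the set of these elements. The $F_j$ form a chain of flats, so $|S^+|\le k$.

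LEMMA 3.3. *If $S$ is good, then:*

(i) *the greedy base of $S\cup B_0$ is $\frac18$-adequate;*

(ii) *$h(F_j)<\mu+\frac38$ for every low $j$;*

(iii) *the greedy base of $S\cup S^+\cup B_0$ is $0$-adequate.*

*Proof.* The greedy base of a spanning set $Z$ meets $A_j$ in $r(Z\cap A_j)$ elements. By (2) and (3),
$$r(F_j)+x(E\setminus A_j)\ge\mu-\tfrac18\tag{4}$$
for all $j$, which proves (i). For low $j$ the second alternative of (2) holds, and (3) gives (ii).

For (iii), nothing further is needed if $j$ is not low. If $A_j\subseteq F_j$, then (3) gives the required inequality. In the remaining case $S^+$ contains an element of $A_j\setminus F_j$. The greedy base then meets $A_j$ in at least $r(F_j)+1$ elements, and (4) suffices. ∎

*Proof of Theorem 3.1.* Round $x$ down to a vector with a polynomially bounded common denominator, losing at most $\varepsilon/2$ in total. This lowers $\mu$ by at most $\varepsilon/2$, so it is enough to reach gap $\varepsilon/2$ for the rounded vector.

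We run Lemma 2.4 twice. For each ordering we take a fresh sample of $N=O(\sigma\log n)=O(k\log^2n)$ draws. By Lemma 3.2, the constant can be chosen so that all samples in a run are good with probability at least $99/100$.

The first run uses Lemma 3.3(i). If its samples are good, it yields a mixture $w_0$ of gap at most $\frac14$. Assume this, and put $\bar\mu=\operatorname{val}(w_0)+\frac14$. Choose $p=O(\log n)$ bases $R_1,\dots,R_p$ independently from $w_0$, with its coefficients as probabilities. Build the digraphs $H(R_i)$, using $O(nk\log n)$ tests.

The second run uses Lemma 3.3(iii), and we must explain how $S^+$ is found. Run the greedy algorithm on $S$, obtaining an independent set $I$. Then $I\cap A_j$ spans $F_j$, so one test decides whether a given element lies in $F_j$. For each element of each $R_i$, find by bisection the first $F_j$ containing it, if any. This takes $O(k\log^2n)$ tests.

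We now know every $R_i\cap F_j$, and hence whether $R_i$ fits $F_j$. If some $R_i$ does, then (1) gives all of $F_j$ without further tests, and so gives the first element outside it. If none does, we omit that element from $S^+$.

To bound the probability of an omission, consider an ideal second run with the same random draws, in which $S^+$ is always supplied correctly. Given $w_0$, the ideal run is independent of $R_1,\dots,R_p$, because $S^+$ is defined without reference to them. Suppose its samples are good. By Lemmas 2.1 and 3.3(ii), each $R_i$ fits a given flat with a low index with probability at least $1-\frac38-\frac14=\frac38$.

The ideal run involves $O(n^2\log n)$ such flats. For a suitable $p$, therefore, with probability at least $99/100$ each of them is fitted by some $R_i$. The actual run then agrees with the ideal one at every step, and it reaches gap $\varepsilon/2$.

The total probability of failure is at most $3/100<1/32$. Each of the $O(n\log n)$ orderings costs $O(k\log^2n)$ tests. ∎

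## 4. THE ALGORITHM

We now obtain an exact solution from two applications of Theorem 3.1 and one more digraph $H(B)$. For a function $f$ on the arcs of $H(B)$, put
$$\partial f=\sum_{(e,q)}f_{eq}(\{e\}-\{q\}).$$
If $B$ fits $S$, then $\partial f(S)$ is minus the sum of $f$ over the arcs entering $S$. By Gale's theorem [7], a vector $\xi$ equals $\partial f$ for some $f\ge0$ if and only if
$$\xi(E)=0,\quad\text{and}\quad\xi(S)\le0\ \text{ whenever $B$ fits $S$}.\tag{5}$$
A maximum flow computation finds $f$. By [5], this needs polynomially many additions, subtractions and comparisons. Notice that $w-B$ satisfies (5) for every mixture $w$.

The first application of Theorem 3.1 locates an exactly optimal vector $v$. The second represents most of $v$. We hold back a little flow and a small multiple of $B$, so that the error of the second application can be absorbed by single exchanges in $B$. Put
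$$\eta=\frac1{2n},\qquad\tau=\frac1{8n^3},\qquad\delta=\frac{\tau}{2n^2}.$$

ALGORITHM 4.1. (The input is $M$ and a light vector $x\ge0$.)

*Step* 1. Apply Theorem 3.1 to $x$ with $\varepsilon=1/(4n)$, obtaining $w$. Let $B$ be a base of largest coefficient in $w$, and build $H=H(B)$.

*Step* 2. Find $f^0\ge0$ with $w=B+\partial f^0$. Form a network in which each arc of $H$ has infinite capacity and its reverse has the capacity given by $f^0$. Join a source to each $e$ with capacity $\max(x_e-w_e,0)$, and each $e$ to a sink with capacity $\max(w_e-x_e,0)$. Find a maximum flow, and let $A\subseteq E$ be the source side of a minimum cut. Add the net flow on the arcs of $H$ to $f^0$, obtaining $f\ge0$. Put $v=B+\partial f$.

*Step* 3. Put $f'=\max(f-\tau,0)$, $v'=B+\partial f'$ and $z=(v'-\eta B)/(1-\eta)$. If $z$ has a negative component, return to Step 1. Apply Theorem 3.1 to $z$ with $\varepsilon=\delta$, obtaining $w'$.

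*Step* 4. Let $H'$ consist of $H$ and the reverses of the arcs with $f'>0$. In $w'$, replace by $B$ each base that meets some strong component of $H'$ in a different number of elements than $B$ does. Call the result $w''$.

*Step* 5. Find $g\ge0$ with $\partial g=v-(1-\eta)w''-\eta B$. If there is none, or if $\sum g_{eq}>\eta$, return to Step 1. Otherwise stop with $A$ and the convex combination of bases
$$v=(1-\eta)w''+\sum_{(e,q)}g_{eq}(B+e-q)+\Bigl(\eta-\sum_{(e,q)}g_{eq}\Bigr)B.\tag{6}$$

LEMMA 4.2. *After Step 2, $\operatorname{val}(v)=h(A)$. If $w$ has gap at most $1/(4n)$, then $|v(S)-w(S)|\le1/(4n)$ for all $S\subseteq E$.*

*Proof.* Let $\nu$ be the value of the flow. Each $v_e$ lies between $w_e$ and $x_e$. The total increase from $w$ to $v$ and the total decrease both equal $\nu$. Hence $\operatorname{val}(v)=\operatorname{val}(w)+\nu$, and $|v(S)-w(S)|\le\nu$ for all $S$.

Since $A$ defines a minimum cut, no arc of $H$ leaves $A$, and $f$ vanishes on the arcs entering it. So $v(A)=|B\cap A|=r(A)$. For the same reason $v\le x$ on $A$, and $v\ge x$ off $A$. Thus $\operatorname{val}(v)=h(A)$.

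Now suppose that the gap is at most $1/(4n)$, and let $A^*$ minimize $h$. The coefficient of $B$ is at least $1/n$, so $B$ fits $A^*$ by Lemma 2.1. Therefore
$$\operatorname{val}(v)\le v(A^*)+x(E\setminus A^*)\le\mu,$$
and $\nu\le1/(4n)$. ∎

LEMMA 4.3. *If $w$ has gap at most $1/(4n)$, then $z\ge0$, $z(E)=k$, and $z(S)\le r(S)$ for all $S$.*

*Proof.* Put $d=r(S)-|B\cap S|$. We claim that $r(S)-v'(S)\ge\eta d$. For $d=0$ this holds because $f'\ge0$.

Let $d\ge1$. The coefficient of $B$ gives $r(S)-w(S)\ge d/n$. Also $|v'(S)-v(S)|\le n^2\tau=1/(8n)$. With Lemma 4.2 we get
$$r(S)-v'(S)\ge\frac dn-\frac3{8n}\ge\eta d,$$
as claimed. Consequently
$$(1-\eta)z(S)=v'(S)-\eta(r(S)-d)\le(1-\eta)r(S).$$
Clearly $z(E)=k$, and then $z_e=k-z(E-e)\ge0$. ∎

LEMMA 4.4. *If both applications of Theorem 3.1 attain the requested gap, the algorithm stops in Step 5.*

*Proof.* By Lemma 4.3, the minimum in Theorem 1.1 for the vector $z$ is $k$. Since $z(E)=w'(E)=k$, the bound on the gap gives $|z(S)-w'(S)|\le\delta$ for all $S$.

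Call $S$ *closed* if no arc of $H'$ leaves it. For closed $S$ we have $z(S)=|B\cap S|=r(S)$. The bases of $w'$ that do not fit $S$ therefore have total coefficient at most $\delta$.

Order the strong components of $H'$ so that every initial union is closed. Each base replaced in Step 4 fails to fit one of these at most $n$ unions. So the replaced bases have total coefficient at most $n\delta$, and
$$|z(S)-w''(S)|\le\delta+n^2\delta\le\tau\quad\text{for all }S.$$
Every closed set $S$ is a union of strong components, so for these sets $w''(S)=|B\cap S|=z(S)$.

The vector to be written as $\partial g$ is
$$\xi=\partial(f-f')+(1-\eta)(z-w''),$$
and $\xi(E)=0$. Suppose that $B$ fits $S$. If $S$ is closed, the first term is at most $0$ on $S$ and the second is $0$. Otherwise some arc with $f'>0$ enters $S$. The first term is then at most $-\tau$ on $S$, and the second is at most $\tau$. So (5) holds, and $g$ exists.

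All arcs of $H$ go from $E\setminus B$ to $B$. Hence $\sum g_{eq}=\xi(E\setminus B)\le n^2\tau+\tau\le\eta$. ∎

*Proof of Theorem 1.2.* Replace $x$ by the light vector of Lemma 2.2, and run Algorithm 4.1. Whenever it stops, (6) shows that $v\in P$. The vector $y=\min(x,v)$ then lies in $P$, and $y(E)=h(A)$ by Lemma 4.2. So $y$ and $\operatorname{sp}(A)$ are optimal. By Lemma 2.2 they are also optimal for the original vector. By Lemmas 4.3 and 4.4, the expected number of attempts is less than $2$.

To represent $y$, take each $e$ with $v_e>y_e$ and delete it from sets in (6) of total coefficient $v_e-y_e$, splitting at most one set. Then reduce the number of sets to $n+1$ by Carathéodory's construction. Each reduction uses an integer affine dependence among $n+2$ incidence vectors, with entries of $O(n\log n)$ bits. It can therefore be carried out within our arithmetic conventions, and it needs no tests.

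The expected number of tests is $O(nk\log^3n)$, which is the stated bound if $k\le n/2$. If $k>n/2$, we replace the sampling in Theorem 3.1 by exact greedy bases. To compute one, find by bisection the shortest dependent initial segment, delete its last element, and repeat. This takes $O((n-k)\log n)$ tests. Lemma 2.4 then uses $O(n(n-k)\log^2n)$ tests, which is again within the bound. ∎

## 5. MATROIDS OF SMALL RANK

For Theorem 1.3 we cannot afford to build even one digraph $H(B)$. We first find a base that is likely to fit a minimizer, and then minimize $h$ over the flats it fits while examining few of its circuits. By Lemma 2.2 we may take $x$ to be light. The first step is a sampling argument of the type used in [12, 17].

LEMMA 5.1. *Let the flat $F^*$ minimize $h$. With $O(k^4\log^6n)$ tests one can choose a base that fits $F^*$ with probability at least $9/16$.*

*Proof.* Make $N=O(\sigma^2k\log n)$ draws. Let $\tilde x_e$ be $\sigma/N$ times the number of draws producing $e$, and let $\tilde h$ correspond to the light vector $\tilde x$. There are at most $(n+1)^k$ flats. By Hoeffding's inequality [9], with probability at least $31/32$ they all satisfy $|\tilde h(F)-h(F)|\le\frac18$. In that event $\tilde h(F^*)\le\min\tilde h+\frac14$.

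Restrict $M$ to the support of $\tilde x$ together with one base. This leaves $O(k^3\log^3n)$ elements and changes neither the rank nor $\min\tilde h$. Apply Theorem 3.1 to $\tilde x$ with $\varepsilon=\frac18$ (if only one base remains, take that base as the mixture). Choose a base at random from the result. By Lemma 2.1, the probability of failure is at most $\frac1{32}+\frac1{32}+\frac38=\frac7{16}$. ∎

Fix such a base $B$, and put $S_e=C(B,e)-e$ for $e\notin B$. For $X\subseteq B$, one test of $X+e$ decides whether $S_e\subseteq X$. We wish to minimize
$$\psi(X)=h(\operatorname{sp}X)=|X|+x(B\setminus X)+\sum(x_e:e\notin B,\ S_e\not\subseteq X).$$
The term belonging to each $e$ is a submodular function of $X$.

As in combinatorial algorithms for submodular minimization [10], we keep a *lattice* containing all minimizers, that is, a nonempty family $\mathcal L$ of subsets of $B$ closed under union and intersection. It is determined by its least member $X_\bot$, its greatest member $X_\top$, and the least member $X_q$ containing $q$, for each $q\in X_\top$.

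Say that $\mathcal L$ *settles* $e$ if, for $X\in\mathcal L$, the condition $S_e\subseteq X$ is always true, always false, or equivalent to $q\in X$ for a fixed $q$. The term of a settled element is thus modular on $\mathcal L$. Every sublattice settles it too, so it need not be examined again. This is the prune-and-search principle [14].

List $X_\top\setminus X_\bot$ as $q_1,\dots,q_l$ in order of nondecreasing $|X_q|$. Put $Z_0=X_\bot$ and $Z_j=Z_{j-1}\cup X_{q_j}$.

LEMMA 5.2. *With $O(\log n)$ tests one can decide whether $\mathcal L$ settles $e$, and if so, how. If it does not, then for some $j\ge1$ the set $S_e$ lies in $Z_j$ but in neither $Z_{j-1}$ nor $X_{q_j}$.*

*Proof.* The condition is constant exactly when $S_e\subseteq X_\bot$ or $S_e\not\subseteq X_\top$. Otherwise find by bisection the least $j$ with $S_e\subseteq Z_j$, and test whether $S_e\subseteq X_{q_j}$. If not, the condition holds for the union of two members of $\mathcal L$ but for neither member, and so $e$ is unsettled.

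If $S_e\subseteq X_{q_j}$, consider any $q\in S_e\setminus Z_{j-1}$. Then $q=q_i$ with $i\ge j$, and $X_q\subseteq X_{q_j}$. The order of the list forces $X_q=X_{q_j}$. Hence, on $\mathcal L$, the condition $S_e\subseteq X$ is equivalent to $q_j\in X$. ∎

We next show that the near-minimizers settle all but a little weight. Put $\phi=\psi-\min\psi$, and let $*$ be a new symbol. For distinct $q,q'\in B+*$, define
$$\Delta(q,q')=\min(\phi(X):q\in X,\ q'\notin X),$$
where a condition on $*$ is ignored. Let $\Sigma(\theta)$ be the sum of those among these $k(k+1)$ numbers that are at most $\theta$. Let $\mathcal L_\theta$ be the lattice generated by the sets $X$ with $\phi(X)\le\theta$.

LEMMA 5.3. *The elements not settled by $\mathcal L_\theta$ have total weight at most $\Sigma(\theta)$.*

*Proof.* Use the notation above for $\mathcal L_\theta$. Every element contributes a nonnegative amount to
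$$\phi(Z_{j-1})+\phi(X_{q_j})-\phi(Z_j)-\phi(Z_{j-1}\cap X_{q_j}).$$
By Lemma 5.2, an unsettled $e$ contributes $x_e$ for some $j$. Summing over $j$ and using $\phi\ge0$, we bound the unsettled weight by $\phi(X_\bot)+\sum_j\phi(X_{q_j})$.

Since $\phi$ is submodular and nonnegative, $\phi(X\cap Y)\le\phi(X)+\phi(Y)$. The set $X_q$ is the intersection of the generators containing $q$. It is therefore the intersection of sets attaining $\Delta(q,q')$, one for each $q'$ with $\Delta(q,q')\le\theta$; among these is $q'=*$. So $\phi(X_q)$ is at most the sum of those numbers.

In the same way $\phi(X_\bot)$ is at most the sum of the numbers $\Delta(*,q')\le\theta$. (If there are none, then $B$ is the only generator and $\phi(X_\bot)=0$.) Adding these bounds proves the lemma. ∎

ALGORITHM 5.4. (Start with $\mathcal L=2^B$, $U=\{e\notin B:x_e>0\}$ and $\theta=\infty$. When an element leaves $U$, record how it is settled.)

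*Step* 1. While $U$ is nonempty and its heaviest element is settled, remove that element. If $U$ becomes empty, then $\psi$ is known on $\mathcal L$; minimize it there and stop.

*Step* 2. Put $W=x(U)$, replace $\theta$ by $\min(\theta/2,W)$, and put $t=\lceil W/\theta\rceil$. Choose $N=O(t^2(k+\log n))$ elements of $U$ independently with probabilities $x_e/W$, and find $S_e$ for each with $k$ tests. Define $\tilde\psi$ on $\mathcal L$ by replacing the terms of $\psi$ belonging to $U$ with the sampled terms, each of weight $W/N$.

*Step* 3. Replace $\mathcal L$ by the lattice generated by its members $X$ with $\tilde\psi(X)\le\min_{\mathcal L}\tilde\psi+\theta/2$.

*Step* 4. Apply Lemma 5.2 to each $e\in U$ with $x_e\ge\theta/n$, and remove those that are settled. Return to Step 1.

Minimizing $\tilde\psi$ over $\mathcal L$, with one element required and another forbidden if desired, is a maximum closure problem. It is solved by one minimum cut computation [16]. Hence $O(k^2)$ such computations give the new sets $X_\bot,X_\top,X_q$ in Step 3, without tests. The minimization in Step 1 is of the same kind.

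LEMMA 5.5. *With probability at least $15/16$, Algorithm 5.4 minimizes $\psi$ in $O(k^2\log n)$ rounds, using $O((n+k^6)\log^2n)$ tests.*

*Proof.* Call a round *accurate* if $|\tilde\psi-\psi|\le\theta/4$ on $\mathcal L$. By Hoeffding's inequality, a round is inaccurate with probability at most $2^{k+1}\exp(-N/(8t^2))$. A suitable constant in $N$ makes this smaller than any prescribed inverse polynomial in $n$. It therefore suffices to prove the bounds for as long as all rounds are accurate.

In an accurate round every minimizer of $\psi$ is among the generators in Step 3, and every generator has $\phi\le\theta$. So the new lattice contains all minimizers and lies in $\mathcal L_\theta$. The elements skipped in Step 4 weigh at most $\theta$ in total. By Lemma 5.3, after that step
$$x(U)\le\theta+\Sigma(\theta)\le(k^2+k+1)\theta.\tag{7}$$

Since $\theta$ at least halves in each round, (7) shows that an element leaves $U$ within $O(\log n)$ rounds of first satisfying $x_e\ge\theta/n$. Step 4 therefore uses $O(n\log^2n)$ tests altogether.

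In Step 2 the heaviest element of $U$ is unsettled and has weight at least $W/n\ge\theta/n$. It leaves $U$ within $O(\log n)$ rounds, so the lattice changes during that time. As the lattice shrinks, $X_\top$ can only shrink, and $X_\bot$ and the $X_q$ can only grow. There are thus $O(k^2)$ changes and $O(k^2\log n)$ rounds. Step 1 uses $O((n+k^2\log n)\log n)$ tests.

It remains to count the samples. Let $\theta_i,t_i$ be the values in round $i$, and put $s_i=\Sigma(\theta_i)/\theta_i$. Each number $\Delta(q,q')$ contributes at most $1+\frac12+\frac14+\cdots$ to $\sum s_i$. Hence $\sum s_i\le2k(k+1)$.

In round $i$, either $t_i=1$, or $\theta_i=\theta_{i-1}/2$ and (7) gives $t_i\le3+2s_{i-1}$. It follows that $\sum t_i^2=O(k^2\log n+k^4)$. Step 2 therefore uses
$$O\bigl(k(k+\log n)(k^2\log n+k^4)\bigr)=O(k^6\log^2n)$$
tests. ∎

*Proof of Theorem 1.3.* A trial consists of choosing $B$ by Lemma 5.1 and running Algorithm 5.4. We abandon the trial if it would exceed the bounds of Lemma 5.5. If it returns $X$, we compute $\operatorname{sp}X$ and its value with $n$ more tests.

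If $B$ fits $F^*$, then $\min\psi=\mu$. So a trial finds a minimizing flat with probability at least $\frac9{16}-\frac1{16}=\frac12$. Considering the cases $k\ge\log^2n$ and $k<\log^2n$ shows that $k^4\log^6n=O((n+k^6)\log^2n)$. A trial thus takes $O((n+k^6)\log^2n)$ tests.

Make $\lceil\log_2n\rceil$ independent trials and return the best flat found, or $E$ if none is found. With probability at least $1-1/n$ it minimizes $h$. By Lemma 2.2, it then does so for the original vector as well. ∎

## 6. SOME REMARKS

*A Lower Bound*

Let $k\le n/2$. Take $k-1$ coloops of weight $1$ and a parallel class of $n-k+1$ elements, each of weight $1/(n-k+1)$. Then $x\in P$. Turning one element of the class into a loop preserves the rank and puts $x$ outside $P$. It changes the answer only for sets that contain this element and no other member of the class. So each test detects at most one of these $n-k+1$ alterations, and any algorithm with error probability at most $1/3$ needs $\Omega(n)$ tests. Theorem 1.3 is therefore optimal within a factor $O(\log^3n)$ for $k\le n^{1/6}$.

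*Deterministic Algorithms*

With exact greedy bases in Lemma 2.4, Algorithm 4.1 is deterministic and uses $O(n^2\log n)$ tests. For $k>n/2$, the algorithm in the proof of Theorem 1.2 is already deterministic. We do not know whether its bound can be attained deterministically for small $k$.

*Discreteness of the Coefficients*

If $y\in P$ is rational with common denominator $D$, a theorem of Gijswijt and Regts [8] gives a representation by at most $n+1$ independent sets whose coefficients are multiples of $1/D$. Our representation has at most $n+1$ sets but need not have this property. It would be interesting to obtain both within the number of tests of Theorem 1.2.
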